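\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Elu}{\operatorname{EluDim}_1}

\title{A Short Proof of Second-Order Bounds in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic reinforcement learning (RL) with the maximum likelihood loss has regret that scales with the variances of the policies it plays. This paper gives a short, self-contained proof of that theorem. The existing proof compares means at every step of the horizon and must then convert the variances of the learned distributions into true variances. We instead bound the Hellinger distance between the predicted and true laws of the total cost, by the triangle inequality, and compare means once. The algorithm and assumptions are unchanged, and the horizon factor in the lower-order term improves from $H^{2.5}$ to $H^2$. The same argument gives the first-order bound for the binary cross-entropy loss and the second-order bound for offline RL.
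\end{abstract}

\section{Introduction}

A value-based RL algorithm fits predictions of future cost and acts greedily on them, and its guarantees depend on the loss used for the fit. Wang, Kallus and Sun \cite{survey} survey this dependence. The binary cross-entropy (bce) loss gives \emph{first-order} regret, which shrinks with the optimal cost. The maximum likelihood (mle) loss gives \emph{second-order} regret, which shrinks with the variance of the cost. The strongest online result, which we take as their main theorem, is \cite[Thm.~9]{survey}, first proved in \cite{more}. Over $K$ rounds with horizon $H$, it bounds the regret by
\begin{equation}\label{eq:old}
\textstyle\widetilde O\Big(H\sqrt{d\beta\sum_{k=1}^K\sigma^2(\pi^k)}+H^{2.5}d\beta\Big),
\end{equation}
where $d$ is an eluder dimension, $\beta$ is logarithmic in the size of the hypothesis class, and $\sigma^2(\pi^k)$ is the variance of the total cost of the $k$-th policy.

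The proof in \cite{survey,more}, the only one we know of, splits the regret into $H$ differences of means. Each difference is bounded using the variance of a \emph{learned} distribution. The main work is then a change-of-variance lemma that returns to the \emph{true} variance. That lemma needs an inequality for comparing variances, a backward induction, repeated use of the law of total variance, and a second use of the performance difference lemma. Do the learned variances have to appear at all?

We show that they do not. Run the policy for $h-1$ steps and let the learned distribution supply the remaining cost. As $h$ increases, the law of the total moves from the learner's prediction to the truth, and each move has Hellinger length at most one Bellman error. A single comparison of means between the two endpoints then involves only the true variance. Table~\ref{tab} lists the resulting bounds.

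\begin{table}[h]
\centering
\caption{Bounds up to constants and logarithms. The leading terms agree with \cite{survey}. In the last row, $n$ is the sample size and $C$ is the coverage of the comparator $\widetilde\pi$.}\label{tab}
\smallskip
\begin{tabular}{@{}llcc@{}}
\toprule
Setting & Leading term & Lower order in \cite{survey} & Lower order here\\ \midrule
Online, mle (Thm.~\ref{thm:main}) & $H\sqrt{d\beta\sum_k\sigma^2(\pi^k)}$ & $H^{2.5}d\beta$ & $H^2d\beta$\\
Online, bce (Thm.~\ref{thm:bce}) & $H\sqrt{d\beta KV^\star}$ & $H^{2}d\beta$ & $H^2d\beta$\\
Offline, mle (Thm.~\ref{thm:off}) & $H\sqrt{\sigma^2(\widetilde\pi)C\beta/n}$ & $H^{2.5}C\beta/n$ & $H^2C\beta/n$\\ \bottomrule
\end{tabular}
\end{table}

The closest earlier argument is due to Wu, Uehara and Sun \cite[Sec.~4.1]{wu}, who bound the error of a learned return distribution by a sum of Bellman errors in total variation. Our Lemma~\ref{lem:sim} is the Hellinger version of their bound, and this change of metric is what lets the variance enter. For scalar value functions, Ayoub et al.\ \cite{ayoub} derived first-order bounds from a Hellinger contraction property of the Bellman operator; see also \cite{local} for the online setting. In imitation learning, Foster, Block and Misra \cite{bc} obtained variance-dependent bounds from the Hellinger distance between trajectory laws. Our contribution is the observation that the Hellinger simulation bound replaces the whole variance analysis of \cite{survey,more}.

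The other two ingredients are standard and are shared with the earlier proof: the martingale analysis of maximum likelihood \cite{zhang,flambe} and the eluder pigeonhole argument \cite{russo,liu,benefits}. The Appendix proves both in compact form. Apart from elementary facts, the only result we quote is Ville's inequality.

\section{Warmup: Comparing Two Distributions}

For distributions with densities $p,q$ with respect to a common measure, let
\[
D(p,q)=\|\sqrt p-\sqrt q\|_{L^2},\qquad\text{so that}\qquad \textstyle\frac12D^2(p,q)=1-\int\sqrt{pq}\in[0,1].
\]
This is a metric that does not depend on the common measure, and $\frac12D^2$ is the squared Hellinger distance of \cite{survey}. We use the data processing inequality in the following form. For a random element $W$, real random variables $Y,Y'$ and a measurable map $\phi$,
\begin{equation}\label{eq:dpi}
D^2\big(\operatorname{law}\phi(W,Y),\operatorname{law}\phi(W,Y')\big)\le\E\,D^2\big(\operatorname{law}(Y\mid W),\operatorname{law}(Y'\mid W)\big).
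\end{equation}
Indeed, by Fubini's theorem the right side is $D^2$ between the laws of $(W,Y)$ and $(W,Y')$. Let $u,v$ be the densities of these laws with respect to their average $m$. Their images under $\phi$ have densities $\E_m[u\mid\phi]$ and $\E_m[v\mid\phi]$, and Cauchy--Schwarz gives $\sqrt{\E_m[u\mid\phi]\,\E_m[v\mid\phi]}\ge\E_m[\sqrt{uv}\mid\phi]$. Taking expectations proves \eqref{eq:dpi}.

Write $\bar q$ and $\sigma^2(q)$ for the mean and variance of $q$. The next lemma is the mean comparison of \cite{survey,more} with smaller constants. Inequalities of this kind are classical in estimation theory \cite{ih}.

\begin{lemma}[Mean Comparison]\label{lem:mean}
For distributions $p,q$ on $[0,1]$,
\[
|\bar p-\bar q|\le2\sigma(q)D(p,q)+D^2(p,q).
\]
\end{lemma}
\begin{proof}
With $u=\sqrt p-\sqrt q$ we have $p-q=2u\sqrt q+u^2$, so
\[
\textstyle\bar p-\bar q=\int(y-\bar q)(p-q)=2\int(y-\bar q)\sqrt q\,u+\int(y-\bar q)u^2.
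\]
Apply Cauchy--Schwarz to the first term and $|y-\bar q|\le1$ to the second.
\end{proof}

\section{Setup for Distributional RL}

\textbf{The environment.} We follow the setting of \cite{survey}. A Markov decision process has horizon $H$ and a fixed initial state $x_1$. At step $h$, taking action $a_h$ in state $x_h$ produces a cost $c_h\ge0$ and a next state $x_{h+1}$. The total cost $\sum_hc_h$ lies in $[0,1]$. Under a policy $\pi$, its mean is $V^\pi$ and its variance is $\sigma^2(\pi)$. Let $V^\star=\min_\pi V^\pi$. Ties between actions are broken by a fixed rule.

\medskip\noindent\textbf{The hypothesis class.} Let $\cP$ be a finite set of tuples $p=(p_1,\dots,p_H)$, where $p_h(x,a)$ is a distribution on $[0,1]$ with density $p_h(\cdot\mid x,a)$ with respect to a fixed base measure. Let $p_{H+1}$ be the point mass at $0$, and let $\cP_h=\{p_h:p\in\cP\}$. The greedy policy of $p$ plays $\arg\min_a\bar p_h(x,a)$.

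\medskip\noindent\textbf{Bellman operators.} Let $g\in\cP_{h+1}$. Given a step-$h$ transition $(x,a,c,x')$, the \emph{target} for $g$ is
\[
y^g=c+z,\qquad z\sim g(x',a'),\qquad a'=\arg\min_b\bar g(x',b).
\]
Let $\cT_hg(x,a)$ be the law of $y^g$ given $(x,a)$. For a deterministic policy $\pi$, define $\cT_h^\pi g$ in the same way with $a'=\pi_{h+1}(x')$. Starting from the point mass $Z^\star_{H+1}$ at $0$, set $Z_h^\star=\cT_hZ^\star_{h+1}$. The means of $Z^\star$ solve the Bellman optimality equations, so $\min_a\bar Z_1^\star(x_1,a)=V^\star$.

\begin{assumption}[Distributional Bellman Completeness]\label{asm}
For all $h\in[H]$ and $g\in\cP_{h+1}$ we have $\cT_hg\in\cP_h$. Moreover $Z^\star\in\cP$.
\end{assumption}

For a product class $\cP=\cP_1\times\dots\times\cP_H$, the second sentence follows from the first by induction. For other classes it is implicit in \cite{survey}, whose proof places $Z^\star$ in a subset of $\cP$.

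\section{Second-Order Bounds for Online RL}\label{sec:online}

The algorithm is O-DISCO \cite{benefits}, the distributional version of GOLF \cite{golf}. It has a threshold $\beta$ and a uniform action (UA) flag. Round $k=1,\dots,K$ has three steps.
\begin{enumerate}
\item For $f\in\cP_h$ and $g\in\cP_{h+1}$, let $L_h^k(f,g)=-\sum_{i<k}\ln f(y^g_{h,i}\mid x_{h,i},a_{h,i})$. Form the version space
\[
\cP^k=\Big\{p\in\cP:\ L_h^k(p_h,p_{h+1})\le\min_{f\in\cP_h}L_h^k(f,p_{h+1})+\beta\ \text{ for all }h\Big\}.
\]
\item Choose $p^k\in\cP^k$ to minimize $\min_a\bar p_1(x_1,a)$, and let $\pi^k$ be its greedy policy. (If $\cP^k$ is empty, choose any $p^k\in\cP$.)
\item For each $h$, collect a transition $(x_{h,k},a_{h,k},c_{h,k},x'_{h,k})$, and draw and store its targets $y^g_{h,k}$. Without UA, the transitions come from one run of $\pi^k$. With UA, the $h$-th transition comes from running $\pi^k$ up to $x_h$ and then taking one of the $A$ actions uniformly at random.
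\end{enumerate}

Let $\mu_h^\pi$ be the law of the state-action pair that step 3 collects at step $h$ when the policy is $\pi$. Put $\kappa=1$ without UA and $\kappa=A$ with UA. In both cases,
\begin{equation}\label{eq:kappa}
\E_\pi[\psi(x_h,a_h)]\le\kappa\,\E_{\mu_h^\pi}[\psi]\qquad\text{for all }\psi\ge0.
\end{equation}

\begin{definition}[Eluder Dimension]
Let $\Psi$ be a class of nonnegative functions and $\cM$ a class of distributions. A sequence $\mu^1,\dots,\mu^L\in\cM$ is \emph{$\epsilon$-eluding} if for every $t$ there is $\psi\in\Psi$ with $\E_{\mu^t}[\psi]>\epsilon$ and $\sum_{i<t}\E_{\mu^i}[\psi]\le\epsilon$. Let $\Elu(\Psi,\cM,\epsilon_0)$ be the greatest length of a sequence that is $\epsilon$-eluding for some $\epsilon\ge\epsilon_0$.
\end{definition}

Define the Bellman error $\psi_h^p(x,a)=\frac12D^2\big(p_h(x,a),\cT_hp_{h+1}(x,a)\big)$, and set
\[
d_0=\max_h\Elu\big(\{\psi_h^p\}_{p\in\cP},\{\mu_h^\pi\}_\pi,1/K\big),\qquad
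\Gamma=\kappa\big(1+d_0+\tfrac32d_0\beta\ln K\big).
\]
In the notation of \cite{survey}, $d_0$ equals $d_{\rm mle}$ without UA and $d^{\rm V}_{\rm mle}$ with UA. So the quantity $d$ in \eqref{eq:old} is $\kappa d_0$, and $\Gamma=\widetilde O(d\beta)$ with the usual convention that $d_0,\beta\ge1$ inside $\widetilde O$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, let $\delta\in(0,1)$, and set $\beta=2\ln(H|\cP|/\delta)$. With or without UA, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\big(V^{\pi^k}-V^\star\big)\le H\sqrt{8\Gamma\sum_{k=1}^K\sigma^2(\pi^k)}+2H^2\Gamma .
\]
\end{theorem}

This implies \eqref{eq:old} with the same threshold, dimension and confidence level. When the variances vanish, the bound is smaller by a factor of $\sqrt H$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The key step is a deterministic statement, proved in Section~\ref{sec:sim}. For $p\in\cP$ and a deterministic policy $\pi$, let
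\[
e(p,\pi)=\sum_{h=1}^H\sqrt{\E_\pi D^2\big(p_h(x_h,a_h),\cT_h^\pi p_{h+1}(x_h,a_h)\big)} .
\]

\begin{lemma}[Simulation]\label{lem:sim}
If $q$ is the law of the total cost under $\pi$, then $D\big(p_1(x_1,\pi_1(x_1)),q\big)\le e(p,\pi)$.
\end{lemma}

Together with Lemma~\ref{lem:mean}, this gives
\begin{equation}\label{eq:key}
\big|V^\pi-\bar p_1(x_1,\pi_1(x_1))\big|\le2\sigma(\pi)\,e(p,\pi)+e(p,\pi)^2 .
\end{equation}
We combine \eqref{eq:key} with two standard lemmas, proved in the Appendix.

\begin{lemma}[Version Space]\label{lem:vs}
With probability at least $1-\delta$, for all $k$: (a) $Z^\star\in\cP^k$, and (b) $\sum_{i<k}\E_{\mu_h^{\pi^i}}[\psi_h^p]\le\frac32\beta$ for all $p\in\cP^k$ and all $h$.
\end{lemma}

\begin{lemma}[Pigeonhole]\label{lem:pigeon}
Suppose the functions in $\Psi$ take values in $[0,1]$ and $\Elu(\Psi,\cM,1/K)\le d_0$. Let $B>0$. If $\psi^k\in\Psi$ and $\mu^k\in\cM$ satisfy $\sum_{i<k}\E_{\mu^i}[\psi^k]\le B$ for all $k\le K$, then $\sum_{k\le K}\E_{\mu^k}[\psi^k]\le1+d_0+d_0B\ln K$.
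\end{lemma}

Work on the event of Lemma~\ref{lem:vs} and write $e_k=e(p^k,\pi^k)$. By (a) and the choice of $p^k$, we have $\bar p^k_1(x_1,\pi_1^k(x_1))\le V^\star$. Hence \eqref{eq:key} gives
\begin{equation}\label{eq:round}
V^{\pi^k}-V^\star\le2\sigma(\pi^k)e_k+e_k^2 .
\end{equation}
Since $\pi^k$ is greedy for $p^k$, we have $\cT_h^{\pi^k}p^k_{h+1}=\cT_hp^k_{h+1}$. Therefore
\begin{equation}\label{eq:sum}
\sum_{k=1}^Ke_k^2\le2H\kappa\sum_{h=1}^H\sum_{k=1}^K\E_{\mu_h^{\pi^k}}\big[\psi_h^{p^k}\big]\le2H^2\Gamma .
\end{equation}
The first inequality uses Cauchy--Schwarz and \eqref{eq:kappa}. The second uses (b) and Lemma~\ref{lem:pigeon} with $B=\frac32\beta$. Summing \eqref{eq:round} over $k$ and applying Cauchy--Schwarz and \eqref{eq:sum} proves the theorem.
\end{proof}

\subsection{Proof of the Simulation Lemma}\label{sec:sim}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Run $\pi$ and let $S_h=c_1+\dots+c_{h-1}$. Given the trajectory, draw $z_h\sim p_h(x_h,a_h)$ for each $h\le H$, and put $z_{H+1}=0$. Let $q_h$ be the law of $S_h+z_h$. Then $q_1=p_1(x_1,\pi_1(x_1))$ and $q_{H+1}=q$.

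Condition on $W=(S_h,x_h,a_h)$. Then $z_h$ has law $p_h(x_h,a_h)$, and by the Markov property $c_h+z_{h+1}$ has law $\cT_h^\pi p_{h+1}(x_h,a_h)$. Adding $S_h$ to these two variables produces variables with laws $q_h$ and $q_{h+1}$. So \eqref{eq:dpi} gives
\[
D^2(q_h,q_{h+1})\le\E_\pi D^2\big(p_h(x_h,a_h),\cT_h^\pi p_{h+1}(x_h,a_h)\big).
\]
The triangle inequality $D(q_1,q_{H+1})\le\sum_hD(q_h,q_{h+1})$ completes the proof.
\end{proof}

\begin{remark}
The quadratic term in \eqref{eq:key} is sharp. Take one state and one action, with $c_H=1$ and all other costs zero. Let $p_h=\Ber(\cos^2((H+1-h)\theta))$ for small $\theta>0$. Then $\sigma(\pi)=0$ and $e(p,\pi)=2H\sin(\theta/2)$, while the left side of \eqref{eq:key} is $\sin^2(H\theta)$. The ratio of the two sides tends to $1$ as $\theta\to0$. This concerns \eqref{eq:key} only and is not a regret lower bound.
\end{remark}

\section{First-Order Bounds with the BCE Loss}

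The same proof gives the first-order bound \cite[Thm.~8]{survey}. Replace $\cP$ by a finite class $\cF$ of tuples of $[0,1]$-valued functions, with $f_{H+1}=0$. In this section the target is $y^g=c+\min_{a'}g(x',a')$, and $\cT_hg(x,a)$ is its conditional mean. The algorithm is that of Section~\ref{sec:online}, with $f$ in place of $\bar p$ and with the loss $\ell(u,y)=-y\ln u-(1-y)\ln(1-u)$ at $u=f_h(x,a)$. Define $d_0$ and $\Gamma$ as before, using
\[
\psi_h^f(x,a)=\tfrac12D^2\big(\Ber(f_h(x,a)),\Ber(\cT_hf_{h+1}(x,a))\big).
\]
We take the targets to lie in $[0,1]$. The analysis in \cite{survey} also needs this, since it treats a target as a Bernoulli parameter.

\begin{theorem}\label{thm:bce}
Suppose that $\cT_h\cF_{h+1}\subseteq\cF_h$ for all $h$, that $\cF$ contains the optimal $Q$-function $Q^\star$, and that the targets lie in $[0,1]$. Set $\beta=2\ln(H|\cF|/\delta)$. With probability at least $1-\delta$,
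\[
\sum_{k=1}^K\big(V^{\pi^k}-V^\star\big)\le H\sqrt{8\Gamma KV^\star}+2H^2\Gamma .
\]
\end{theorem}

\begin{proof}
The Appendix shows that Lemma~\ref{lem:vs} also holds for this loss, with $Q^\star$ in place of $Z^\star$. On its event, $e_k=\sum_h(2\E_{\pi^k}[\psi_h^{f^k}(x_h,a_h)])^{1/2}$ satisfies \eqref{eq:sum}.

In place of Lemma~\ref{lem:sim} we use a finite-horizon form of the contraction idea in \cite{ayoub}. Fix $k$, write $f=f^k$, and let $m_h=\E_{\pi^k}[S_h+f_h(x_h,a_h)]$. Then $m_1\le V^\star$ by optimism, $m_{H+1}=V^{\pi^k}$, and $m_{h+1}=\E_{\pi^k}[S_h+\cT_hf_{h+1}(x_h,a_h)]$. Thus $\sqrt{m_h}$ and $\sqrt{m_{h+1}}$ are the $L^2$ norms of the random vectors
\[
\Big(\sqrt{S_h},\sqrt{f_h(x_h,a_h)}\Big)\qquad\text{and}\qquad\Big(\sqrt{S_h},\sqrt{\cT_hf_{h+1}(x_h,a_h)}\Big),
\]
whose squared $L^2$ distance is at most $2\E_{\pi^k}[\psi_h^f(x_h,a_h)]$. The triangle inequality gives $\sqrt{V^{\pi^k}}\le\sqrt{V^\star}+e_k$. Squaring yields \eqref{eq:round} with $\sqrt{V^\star}$ in place of $\sigma(\pi^k)$, and we sum over $k$ as before.
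\end{proof}

\section{Offline RL via Pessimistic MLE}

Now suppose that for each $h$ we are given $n$ independent transitions whose state-action pairs have law $\nu_h$. Let $\Pi$ be a finite class of deterministic policies. The coverage $C^\pi$ is the least constant such that $\E_\pi[\psi(x_h,a_h)]\le C^\pi\E_{\nu_h}[\psi]$ for all $h$ and all $\psi\ge0$. Let $Z^\pi$ be the tuple defined by $Z_h^\pi=\cT_h^\pi Z^\pi_{h+1}$.

We consider P-DISCO \cite{benefits} in the form given in \cite{more}. For each $\pi\in\Pi$, build the version space $\cP^\pi$ from targets with $a'=\pi_{h+1}(x')$. Let $U(\pi)=\max_{p\in\cP^\pi}\bar p_1(x_1,\pi_1(x_1))$, and output a minimizer $\widehat\pi$ of $U$.

\begin{theorem}\label{thm:off}
Suppose that Assumption~\ref{asm} holds with $(\cT^\pi,Z^\pi)$ in place of $(\cT,Z^\star)$ for every $\pi\in\Pi$. Set $\beta=2\ln(H|\Pi||\cP|/\delta)$. With probability at least $1-\delta$, every $\widetilde\pi\in\Pi$ with $C^{\widetilde\pi}<\infty$ satisfies
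\[
V^{\widehat\pi}-V^{\widetilde\pi}\le2H\sqrt{\frac{3\sigma^2(\widetilde\pi)C^{\widetilde\pi}\beta}{n}}+\frac{3H^2C^{\widetilde\pi}\beta}{n}.
\]
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:vs} applies to each $\cT^\pi$, with sampling law $\nu_h$ and failure probability $\delta/|\Pi|$. Part (a) gives $V^{\widehat\pi}\le U(\widehat\pi)\le U(\widetilde\pi)$. Part (b) gives $e(p,\widetilde\pi)\le H\sqrt{3C^{\widetilde\pi}\beta/n}$ for every $p\in\cP^{\widetilde\pi}$. Apply \eqref{eq:key} to the $p$ that attains $U(\widetilde\pi)$.
\end{proof}

\section{Discussion and Conclusion}

Maximum likelihood controls Bellman errors in the Hellinger metric, and these errors add along the horizon. If the passage from distributions to means is postponed to the end, the multi-step problem needs only the comparison used in the one-step problem. No variance is tracked across steps, which is why the change-of-variance lemma and its extra factor $\sqrt H$ disappear.

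The argument leaves the hypotheses as they were. Distributional completeness is still needed, and the global eluder dimension can still be large, as \cite{local} shows for the excess losses of generalized linear models. We do not address whether a different analysis or algorithm can reduce the remaining factor $H^2$.

\appendix
\section{Appendix: Proofs of the Standard Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:vs}]
Fix $h$, $f\in\cP_h$ and $g\in\cP_{h+1}$, and let $\psi(x,a)=\frac12D^2(f(x,a),\cT_hg(x,a))$. Abbreviate $\mu^i=\mu_h^{\pi^i}$. At the sample $(x,a,y)=(x_{h,i},a_{h,i},y^g_{h,i})$, let $X_i$ be the loss of $f$ minus the loss of $\cT_hg$. Given the earlier rounds and $(x,a)$, the target $y$ has law $\cT_hg(x,a)$, and $e^{-X_i/2}$ is the square root of the likelihood ratio. Hence
\begin{equation}\label{eq:mgf}
\E\big[e^{-X_i/2}\,\big|\,\text{earlier rounds},x,a\big]\le1-\psi(x,a).
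\end{equation}
Averaging over $(x,a)\sim\mu^i$ and using $1-s\le e^{-s}$ shows that $\exp\big(\sum_{i<k}(\E_{\mu^i}[\psi]-X_i/2)\big)$ is a nonnegative supermartingale starting at $1$. Ville's inequality \cite{ville} states that such a process ever exceeds $e^t$ with probability at most $e^{-t}$. So with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:ville}
0\le\sum_{i<k}\E_{\mu^i}[\psi]\le\tfrac12\big(L_h^k(f,g)-L_h^k(\cT_hg,g)\big)+t\qquad\text{for all }k.
\end{equation}

For (a), use \eqref{eq:ville} with $t=\beta/2$ and $g=Z^\star_{h+1}$, for each $h$ and each $f\ne Z_h^\star$. It gives $L_h^k(Z_h^\star,Z^\star_{h+1})\le L_h^k(f,Z^\star_{h+1})+\beta$, so $Z^\star\in\cP^k$.

For (b), use \eqref{eq:ville} with $t=\beta$ and $(f,g)=(p_h,p_{h+1})$, for each $h$ and each $p\in\cP$. If $p\in\cP^k$, the loss difference is at most $\beta$ because $\cT_hp_{h+1}\in\cP_h$. The right side is then at most $\frac32\beta$.

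With $\eta=e^{-\beta/2}=\delta/(H|\cP|)$, the total failure probability is at most $H(|\cP|-1)\eta+H|\cP|\eta^2\le\delta$.

Finally, the loss entered only through \eqref{eq:mgf}, so the lemma holds for the bce loss once \eqref{eq:mgf} is checked. We do this as in \cite{fk}. Let $u=f(x,a)$, and let $v=\cT_hg(x,a)$ be the conditional mean of $y\in[0,1]$. By weighted AM--GM,
\[
e^{-X_i/2}=\Big(\frac uv\Big)^{y/2}\Big(\frac{1-u}{1-v}\Big)^{(1-y)/2}\le y\sqrt{\frac uv}+(1-y)\sqrt{\frac{1-u}{1-v}} .
\]
(If $v\in\{0,1\}$, then $y=v$ almost surely and terms of weight zero are omitted.) The right side has conditional mean $\sqrt{uv}+\sqrt{(1-u)(1-v)}=1-\frac12D^2(\Ber(u),\Ber(v))$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pigeon}]
Let $N(\epsilon)$ be the number of indices $k$ with $\E_{\mu^k}[\psi^k]>\epsilon$. Fix $\epsilon\ge1/K$. We sort these indices, in increasing order, into $\lceil B/\epsilon\rceil$ initially empty lists. When $k$ arrives, the lists are disjoint subsets of $\{1,\dots,k-1\}$, so some list $I$ has $\sum_{i\in I}\E_{\mu^i}[\psi^k]\le\epsilon$. Append $k$ to that list.

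Each list indexes an $\epsilon$-eluding sequence and so has length at most $d_0$. Hence $N(\epsilon)\le d_0(1+B/\epsilon)$. Using $N(\epsilon)\le K$ for $\epsilon<1/K$, we conclude that
\[
\sum_{k=1}^K\E_{\mu^k}[\psi^k]=\int_0^1N(\epsilon)\,d\epsilon\le1+d_0+d_0B\ln K. \qedhere
\]
\end{proof}

\end{document}
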